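\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\1}{\mathbf{1}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newenvironment{Proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Counterfactuals in factor models\\ when every series is treated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous treatment, such as a policy rate, is common to all the series of a large panel. It changes all their factor loadings in an unknown way, and it is set in response to the latent factors. There is no untreated series and no external instrument. We show that the counterfactuals of each series at each date can still be recovered when the factors follow a vector autoregression that the treatment does not help to predict. We derive the exact identified set. It is a single point unless some function of the treatment obeys the same autoregression as the factors. Among all autoregressive representations of the panel, the true one is the most persistent. This yields an estimator that attains the minimax rate of a randomized experiment whenever the autoregressive restriction identifies the counterfactuals, with no model for the policy. We also obtain confidence intervals for time-specific average marginal effects.
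\end{abstract}

\section{Introduction}
We ask what each series of a large panel would have been, at a given date, under another value of an aggregate policy. Let $d_t\in\D=[0,1]^p$ be a continuous treatment common to the series $i=1,\dots,N$, with potential outcomes $y_{it}(d)$. We observe $d_t$ and $y_{it}=y_{it}(d_t)$ for $t=1,\dots,T+1$. As in \cite{beyhum}, the potential outcomes share a vector $f_t\in\R^R$ of latent factors:
\begin{equation}\label{model}
y_{it}(d)=m_{it}(d)+u_{it}(d),\qquad m_{it}(d)=\alpha_i(d)+\lambda_i(d)^\top f_t.
\end{equation}
The functions $\alpha_i$ and $\lambda_i$ are unknown and $u_{it}(d)$ is an idiosyncratic error. The treatment is endogenous because it reacts to the factors. The targets are the curves $m_{it}(\cdot)$ and the time-specific and unit-specific average marginal effects (AME),
$$\Delta_t=\frac1N\sum_{i=1}^N\partial m_{it}(d_t),\qquad \Delta_i=\frac1T\sum_{t=1}^T\partial m_{it}(d_t),$$
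where $\partial$ is the derivative in the first coordinate of $d$.

\cite{beyhum} learns $f_t$ from an auxiliary panel whose loadings do not depend on the treatment. In his macroeconomic example, $d_t$ is the federal funds rate, the outcome is unemployment and the auxiliary panel is FRED-MD. But if the rate moves unemployment, it presumably moves the other macroeconomic series too. We therefore let \eqref{model} hold for all the observed series.

This creates an identification problem that a large cross-section does not solve. Call \emph{candidate} any $\R^R$-valued map
$$\psi(d,f)=\phi(d)+G(d)f,\qquad \phi,\ G,\ G^{-1}\text{ bounded and measurable}.$$
The factors $\psi(d_t,f_t)$, with suitably transformed loadings, generate exactly the same data as $f_t$. They imply the counterfactuals
\begin{equation}\label{rival}
m^\psi_{it}(d)=\alpha_i(d)+\lambda_i(d)^\top G(d)^{-1}\{\psi(d_t,f_t)-\phi(d)\},
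\end{equation}
which are wrong unless $\phi$ and $G$ are constant. The same comovement between the policy and the panel can be read as an effect of the policy or as its reaction to the factors. To separate the two, we use the time dimension. We assume that
\begin{equation}\label{var}
\E[f_{t+1}\mid d_t,f_t]=Af_t
\end{equation}
for an unknown nonsingular matrix $A$. The factors are persistent shocks which the treatment neither causes nor anticipates. The treatment may react to current and past factors, to its own past and to unobserved policy shocks.\medskip

\noindent\textbf{Contributions.} We work with factors of unbounded support and bounded expected forecast errors, and we require that today's treatment does not fully determine tomorrow's. There are three main results.

First, we find the identified set (Theorem \ref{th.set}). The loadings $\lambda_i(\cdot)$ are always identified up to one constant rotation. The counterfactuals are point identified if and only if no nonzero bounded function of the treatment satisfies $\E[\phi(d_{t+1})\mid d_t,f_t]=A\phi(d_t)$.

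Second, we prove a selection principle (Theorem \ref{th.max}). Restriction \eqref{var} alone can have spurious solutions. However, any candidate that follows an autoregression with matrix $B$ has $|\det B|\le|\det A|$, even when the treatment is much more persistent than the factors. Moreover, uniqueness of the most persistent candidate is equivalent to the rank condition for the linearized problem. Both hold for a Taylor-type rule with any nonzero response to the factors and any degree of inertia.

Third, whenever this uniqueness holds, the curves $m_{it}(\cdot)$ can be estimated uniformly in $d$ at the rate $(\log T/T)^{s/(2s+p)}+N^{-1/2}$, where $s$ is the smoothness of the loadings (Theorem \ref{th.rate}). No estimator has a better rate, even if the treatment is randomized (Theorem \ref{th.low}). So there is a dichotomy. Either \eqref{var} fails to identify the counterfactuals even locally, or endogeneity costs nothing in rate. The estimator of $\Delta_t$ is asymptotically normal, with an ordinary regression standard error (Theorem \ref{th.clt}).

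Compared with \cite{beyhum}, we drop the untreated panel and the parametric form of the loadings. The price is the restriction on the dynamics of the factors. Our first step is also a nonconvex program, and our constants depend on the law of $(d_t,f_t)$.\medskip

\noindent\textbf{Related literature.} Causal factor models rely on untreated observations \citep{gobillon,athey,baing}. \cite{baiwang} let a binary treatment change the loadings, and possibly the factors, and use a large control group. \cite{bbe} designate series that do not respond to policy within the period. The observed data in \eqref{model} follow the state-varying factor model of \cite{pelger}. They estimate it up to a rotation that depends on the state, and this rotation is exactly what counterfactuals require.

The use of an autoregressive unobservable against endogeneity comes from the literature on production functions \citep{op,bb}. The closest work is \cite{afkls}. In a linear model with a scalar unobservable, they show that the moment condition has a spurious solution, and a continuum of solutions when two autoregressive roots coincide. They select a solution with a model for the regressor and a sign restriction. Our exceptional case is the nonparametric version of their equal roots. We show that it is the only exception for bounded treatments and unbounded factors, and our selection needs no model for the regressor. \cite{hushum} identify Markov models with a latent state. They restrict feedback, and they label the latent state by a normalization.

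Nonparametric models with endogeneity are usually ill-posed \citep{np,aichen}, and identification through the tails usually gives slow rates \citep{khantamer}. Neither happens here, because \eqref{var} leads to an integral equation of the second kind. The benefit of this structure is known from asset pricing, where positivity selects the relevant eigenfunction \citep{christensen,escanciano}. Searching for the most persistent components of a time series goes back to \cite{boxtiao}. Our estimator also borrows cross-section averages from \cite{pesaran} and \cite{fanliao}, Fourier instruments from \cite{bierens} and a two-step device from \cite{hm}.\medskip

\noindent\textbf{Outline.} Section \ref{sec.est} defines the estimator and Section \ref{sec.th} states the theorems. Section \ref{sec.ext} covers nonlinear dynamics, bounded factors, carryover effects and estimated weights. Section \ref{sec.ex} gives examples and Section \ref{sec.ccl} concludes. The proofs are in the Appendix.\medskip

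\noindent\textbf{Notation.} We write $x_t=(d_t,f_t)$ and $z_t=(1,f_t^\top)^\top$, with generic values $x$ and $z$. The symbols $y_t$, $u_t$, $\alpha(d)$ and $\Lambda(d)$ stack $y_{it}$, $u_{it}=u_{it}(d_t)$, $\alpha_i(d)$ and $\lambda_i(d)^\top$ over $i$. A bar denotes an average over $i$. The norm $\|\cdot\|$ is Euclidean for vectors and matrices and the $L^2$ norm for functions. We write $\sigma_R$ for the $R^{th}$ singular value and $|I|$ for Lebesgue measure. For an $R\times(R+1)$ matrix $K$, $K^\circ$ is the square matrix with first row $(1,0,\dots,0)$ and remaining rows $K$. The space $\M$ consists of the scalar functions $\phi(d)+\ell(d)^\top f$ with bounded measurable coefficients. Finally,
$$P\psi(x)=\E[\psi(x_{t+1})\mid x_t=x],$$
and $\nu(\cdot\mid x)$ is the law of $d_{t+1}$ given $x_t=x$. The process $x_t$ need not be Markov. Equalities between functions hold almost everywhere (a.e.), and $C,c$ are positive constants.

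\section{Estimation}\label{sec.est}
We first reduce the panel to $R$ weighted averages. Given an $N\times R$ matrix of weights $W(d)$, let
$$g_t=\begin{pmatrix}1\\ W(d_t)^\top y_t/N\end{pmatrix}=H(d_t)z_t+e_t,\qquad
H=\begin{pmatrix}1&0\\ W^\top\alpha/N& W^\top\Lambda/N\end{pmatrix},$$
where $e_t$ contains the averaged errors. Section \ref{sec.ext} explains how to obtain weights by principal components. Let $K_0$ be the last $R$ rows of $H^{-1}$ and let $\beta_i=(\alpha_i,\lambda_i^\top)H^{-1}$. With $g_t^0=H(d_t)z_t$, we have
\begin{equation}\label{formula}
f_t=K_0(d_t)g_t^0,\qquad m_{it}(d)=\beta_i(d)K_0^\circ(d)^{-1}K_0^\circ(d_t)g_t^0.
\end{equation}
The second expression is unchanged if $K_0$ is premultiplied by a constant nonsingular matrix. Since $\beta_i$ is a regression coefficient, the problem is to estimate $K_0$ up to such a matrix.

For $h$ a negative power of two, cut $\D$ into cubes of side $h$. Let $\mathcal S_h$ be the space of functions that are polynomials of degree less than $s$ on each cube, and let $b_h(d)$ be its orthonormal Legendre basis. Derivatives are taken within cubes. Choose $h_1\asymp T^{-1/(2s+p)}$. For an $R\times(R+1)$ matrix $K$ with entries in $\mathcal S_{h_1}$ and an $R\times R$ matrix $B$, set $\rho_t=K(d_{t+1})g_{t+1}-BK(d_t)g_t$ and
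$$\wh Q(K,B)=\Big[\frac1{T^2}\sum_{t,r=1}^T\rho_t^\top\rho_r\;b_{h_1}(d_t)^\top b_{h_1}(d_r)\Big\{g_t^\top g_r+e^{-\|g_t-g_r\|^2/2}\Big\}\Big]^{1/2}.$$
This measures the departure from \eqref{var}. The first step adds a small reward for persistence:
\begin{equation}\label{step1}
(\check K,\check B)\in\arg\min\Big\{\wh Q(K,B)-\frac{|\det B|}{\log T}\Big\}.
\end{equation}
The minimum is taken subject to $\|B\|$, $\|K^\circ(d)\|$ and $\|K^\circ(d)^{-1}\|$ being at most $M$ for all $d$. Here $M$ is a fixed number that exceeds $\|A\|$, $\|H(d)\|$ and $\|H(d)^{-1}\|$ by at least one.

The second step is least squares, with a bandwidth $h$. For a response $Y_t$, let $\wh L[Y]$ be the matrix $L$ with entries in $\mathcal S_h$ that minimizes $\sum_{t\le T}\|Y_t-L(d_t)g_t\|^2$. We set
\begin{equation}\label{step2}
\wh K=\wh L[\check K(d_{t+1})g_{t+1}],\qquad \wh\beta_i=\wh L[y_{it}],\qquad
\wh m_{it}(d)=\wh\beta_i(d)\wh K^\circ(d)^{-1}\wh K^\circ(d_t)g_t.
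\end{equation}
In the first regression, the factors of the next period play the role of the missing untreated panel.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{1.} Form the averages $g_t$.\\
\textbf{2.} Solve \eqref{step1}.\\
\textbf{3.} Run the regressions in \eqref{step2} to obtain $\wh m_{it}$.\\
\textbf{4.} Average $\partial\wh m_{it}(d_t)$ over $i$ to get $\wh\Delta_t$, and over $t$ to get $\wh\Delta_i$.\\
\hline\hline
\end{tabular}\\[3pt]
Algorithm 1: Computation of the counterfactuals.
\end{center}

\section{Theory}\label{sec.th}
The number of factors is known and the law of the process $(x_t)$ is fixed. The loadings, the weights, the law of the errors and $N$ may change with $T$, subject to the constants below. The date $t\le T$ may also change with $T$.

\subsection{Assumptions}
\subsubsection{Standard assumptions}
\begin{Assumption}\label{A1}
(i) The function $\alpha_i$ and the entries of $\lambda_i$ lie in the H\"older ball of order $s>\max(1,p/2)$ and radius $C$. (ii) $W$ is nonrandom and constant on each dyadic cube of a fixed side $h_0$. For all $d$, $\|W(d)\|^2\le CN$ and $\sigma_R(W(d)^\top\Lambda(d)/N)\ge c$.
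\end{Assumption}
\begin{Assumption}\label{A2}
$N\ge\sqrt T$, and $\E[\exp(\sum_{i,t}a_{it}u_{it})\mid (x_r)_r]\le\exp(C\sum_{i,t}a_{it}^2)$ for all numbers $a_{it}$.
\end{Assumption}
\begin{Assumption}\label{A3}
The process $(x_t)$ is strictly stationary and geometrically $\beta$-mixing. For each $q$ there is $C_q$ such that, for all $r$, all $t\ne t'$ and all Borel sets $I,I'\subset\D$,
$$\E[\|z_r\|^q\1\{d_t\in I,d_{t'}\in I'\}]\le C_q|I||I'|,\qquad \E[z_tz_t^\top\1\{d_t\in I\}]\succeq c|I|I_{R+1}.$$
\end{Assumption}
Assumption \ref{A2} allows heteroscedasticity and weak serial and cross-sectional dependence. It makes the factors the only source of confounding. Assumption \ref{A3} places no smoothness on the policy.

\subsubsection{New assumptions}
\begin{Assumption}\label{A4}
The process $(x_t)$ is strictly stationary, $\E\|f_t\|^2<\infty$, and:
\begin{itemize}
\item[(i)] \eqref{var} holds, and the eigenvalues of $A$ have moduli in $(0,1)$.
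\item[(ii)] The forecast error $\eta_{t+1}=f_{t+1}-Af_t$ satisfies $\E[\|\eta_{t+1}\|\mid x_t]\le C$.
\item[(iii)] $x_t$ has a positive density on $\D\times\R^R$.
\end{itemize}
\end{Assumption}
\begin{Assumption}\label{A5}
There is $\kappa<1$ such that $|\nu(I\mid d,f)-\nu(I\mid d',f)|\le\kappa$ for all $I,d,d',f$.
\end{Assumption}
The number $\kappa$ is a Dobrushin coefficient that measures policy inertia. It may be arbitrarily close to one. Assumption \ref{A5} holds in particular if $\nu$ has a density bounded away from zero.
\begin{Assumption}[No resonance]\label{A6}
Every $\psi\in\M^R$ with $P\psi=A\psi$ has constant coefficients.
\end{Assumption}
Theorem \ref{th.max} shows that this condition is necessary for \eqref{var} alone to identify the counterfactuals, and it gives primitive conditions. To state them, let $a_{\min}$ and $a_{\max}$ be the smallest and largest moduli of the eigenvalues of $A$. Call the policy \emph{reactive} if, for all $v$ in a nonempty open set, $\nu(\cdot\mid d,nv)$ converges weakly as $n\to\infty$ to a limit that does not depend on $d$. An example is a rate that goes to its floor in a deep enough recession.

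\subsection{Identification}
We take as given the common component $\alpha(d_t)+\Lambda(d_t)f_t$, which is what a large cross-section reveals. We consider loadings that are bounded and satisfy $\inf_d\sigma_R(\Lambda(d))>0$. Suppose that $\tilde\alpha(d_t)+\tilde\Lambda(d_t)\tilde f_t$ is another such representation of the same common component. Applying the pseudoinverse of $\tilde\Lambda(d_t)$ gives $\tilde f_t=\phi(d_t)+G(d_t)f_t$. Assumption \ref{A4} (iii) then gives $\tilde\Lambda G=\Lambda$, so $G^{-1}$ is bounded. The rival representations are therefore exactly the candidates.

The identified set consists of the counterfactuals \eqref{rival} for the candidates whose factors satisfy Assumption \ref{A4}, each with its own matrix and constant. Let
$$\mathcal N=\big\{\phi:\D\to\R^R\text{ bounded}:\ \E[\phi(d_{t+1})\mid d_t,f_t]=A\phi(d_t)\big\}.$$

\begin{Theorem}\label{th.set}
Let Assumptions \ref{A4} and \ref{A5} hold. The factors of a candidate $\psi$ satisfy Assumption \ref{A4} if and only if $\psi=\Theta\{f+\phi(d)\}$ for a constant nonsingular $\Theta$ and some $\phi\in\mathcal N$. The identified set therefore consists of the arrays
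$$m_{it}(d)+\lambda_i(d)^\top\{\phi(d_t)-\phi(d)\},\qquad\phi\in\mathcal N.$$
It is a single point if and only if $\mathcal N=\{0\}$.
\end{Theorem}

Failure requires two coincidences. Some function of the treatment must follow an autoregression in which the factors play no part, and it must share a root with the factors.

Theorem \ref{th.set} uses the bound on the forecast errors of the rivals, which is hard to exploit in a sample. The next theorem imposes only a conditional mean restriction on them.

\begin{Theorem}\label{th.max}
Let Assumptions \ref{A4} and \ref{A5} hold.
\begin{itemize}
\item[(i)] If a candidate satisfies $P\psi=B\psi$, then $|\det B|\le|\det A|$. If equality holds, $B$ is similar to $A$.
\item[(ii)] Assumption \ref{A6} is equivalent to each of the following statements.
\begin{itemize}
\item[(G)] Every candidate with $P\psi=B\psi$ and $|\det B|\ge|\det A|$ equals $\Theta f$ for a constant $\Theta$.
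\item[(L)] Every $\psi\in\M^R$ with $P\psi=A\psi+Df$ for some matrix $D$ equals $\Theta f$ for a constant $\Theta$.
\end{itemize}
If it fails, there are candidates arbitrarily close to $f$ that satisfy $P\psi=A\psi$ and give wrong counterfactuals.
\item[(iii)] Assumption \ref{A6} holds in each of the following cases.
\begin{itemize}
\item[(a)] The policy is reactive, and $P\psi(d,f)$ is continuous in $d$ for all $\psi\in\M$.
\item[(b)] $\mathcal N=\{0\}$ and $\kappa<a_{\min}/a_{\max}$.
\item[(c)] $\kappa<a_{\min}$.
\end{itemize}
\end{itemize}
\end{Theorem}

Statement (G) is global. It says that the most persistent representation is unique up to a constant rotation, which is a property of the observed common component. Statement (L) is the rank condition obtained by linearizing $P\psi=B\psi$ at $(f,A)$. In nonlinear moment problems, identification does not in general imply the rank condition. Here it does, and this is the source of the dichotomy. With one factor, case (b) shows that Assumption \ref{A6} is equivalent to point identification in Theorem \ref{th.set}. With several factors it can be stronger.

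\subsection{Rates of convergence}
For $k\in\{0,1\}$, define
$$\mathcal L_{kt}=\Big\{\frac1N\sum_{i=1}^N\sup_{d\in\D}\big|\partial^k\wh m_{it}(d)-\partial^km_{it}(d)\big|^2\Big\}^{1/2},\qquad
\delta_k=\Big(\frac{\log T}{T}\Big)^{\frac{s-k}{2s+p}}+\frac1{\sqrt N}.$$

\begin{Theorem}\label{th.rate}
Let Assumptions \ref{A1}--\ref{A6} hold and let $h\asymp(\log T/T)^{1/(2s+p)}$. Then $\mathcal L_{kt}=O_P(\delta_k)$ for $k\in\{0,1\}$. Moreover, $\wh\Delta_t-\Delta_t=O_P(\delta_1)$ and $N^{-1}\sum_i(\wh\Delta_i-\Delta_i)^2=O_P(\delta_1^2)$.
\end{Theorem}

The first term of $\delta_k$ is the optimal rate for an exogenous regression on $p$ observed variables \citep{stone}. It involves neither the number of factors nor the smoothness of the policy. Both terms are necessary.

\begin{Theorem}\label{th.low}
Let the $d_t$ be uniform on $\D$ and let the $\eta_t$ and $u_{it}$ be standard Gaussian, all mutually independent. Let $A$ be known and as in Assumption \ref{A4}, and let $N\ge\sqrt T$. There are weights $W$, constants in Assumption \ref{A1} and $c_0>0$ such that, for $k\in\{0,1\}$, all large $T$ and every estimator,
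$$\sup\P(\mathcal L_{kt}\ge c_0\delta_k)\ge1/2,$$
where the supremum is over the loadings that satisfy Assumption \ref{A1}.
\end{Theorem}
This randomized design has $\kappa=0$ and satisfies Assumptions \ref{A2}--\ref{A6}.

\subsection{Asymptotic distribution and estimation of the variance}
Let $\wh\beta=N^{-1}\sum_i\wh\beta_i$, and let $\wh\lambda_t^\top$ be the last $R$ entries of $\wh\beta(d_t)\wh K^\circ(d_t)^{-1}$. Differentiating \eqref{step2} gives
\begin{equation}\label{ame}
\wh\Delta_t=\{\partial\wh\beta(d_t)-\wh\lambda_t^\top\partial\wh K(d_t)\}g_t.
\end{equation}
Let $c_{rt}$ be the least squares weights defined by $\partial\wh L[Y](d_t)g_t=\sum_rc_{rt}Y_r$. We use the heteroscedasticity consistent formula
$$\wh\sigma_t^2=\sum_{r=1}^Tc_{rt}^2(\wh\lambda_t^\top\wh\eta_{r+1})^2,\qquad \wh\eta_{r+1}=\check K(d_{r+1})g_{r+1}-\wh K(d_r)g_r.$$

\begin{Theorem}\label{th.clt}
Let Assumptions \ref{A1}--\ref{A6} hold, with $\E[\eta_{t+1}\eta_{t+1}^\top\mid x_t]\succeq cI_R$ and $\inf_d\|\bar\lambda(d)\|\ge c$. If $h^p\ge T^{-1/2}$, $h/h_1\to0$ and $Th^{p+2}/N\to0$, then
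$$(\wh\Delta_t-\Delta_t)/\wh\sigma_t\xrightarrow{d}N(0,1),\qquad \wh\sigma_t=O_P\big((Th^{p+2})^{-1/2}\big).$$
\end{Theorem}
Under Assumptions \ref{A1} and \ref{A2}, there are always such bandwidths with $Th^{p+2}\to\infty$. The standard error needs no correction for the first step or for serial correlation.

\section{Extensions}\label{sec.ext}
\noindent\textbf{Unknown dynamics.} With a reactive policy, identification does not rest on the linearity of \eqref{var}.
\begin{Proposition}\label{p.nl}
Let $(x_t)$ be stationary, let Assumptions \ref{A4} (iii) and \ref{A5} hold and let the policy be reactive. Suppose that $Pf=\mu(f)$, and that a candidate with continuous coefficients satisfies $P\psi=\tilde\mu(\psi)$, where $\|\tilde\mu(a)-\tilde\mu(b)\|\ge c\|a-b\|$ for all $a,b$. If both forecast errors have bounded conditional first moments given $x_t$, then $\psi$ has constant coefficients.
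\end{Proposition}

\noindent\textbf{Bounded factors.} The unbounded support can be dropped when the factors are more persistent than the policy.
\begin{Proposition}\label{p.bd}
Let Assumptions \ref{A3} and \ref{A4} (i) hold, and let the law of $x_t$ be equivalent to the product of the laws of $d_t$ and $f_t$. Suppose that the law of $f_{t+1}$ given $x_t$ does not depend on $d_t$. Suppose also that changing $d_t$ moves the law of $d_{t+1}$ given $(x_t,f_{t+1})$ by at most $\kappa'<a_{\min}$ in total variation. Then (G) and (L) hold. Theorems \ref{th.rate} and \ref{th.clt} remain valid with these conditions in place of Assumptions \ref{A4}--\ref{A6}.
\end{Proposition}

\noindent\textbf{Carryover effects.} Suppose that the loadings depend on the last $q$ treatments. Stack these into one vector and keep every $q^{th}$ date. The result is again model \eqref{model}, with $pq$ in place of $p$. If $\eta_t$ is a martingale difference for the history of $x_t$, then \eqref{var} holds with $A^q$. Applied to the stacked process, our theorems give the effect of $d_{t-j}$ on each series at date $t$, for $j<q$. These are date-specific nonlinear dynamic effects.\medskip

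\noindent\textbf{Estimated weights.} Suppose that an independent presample from the same model is available, and that its length tends to infinity, however slowly. On each cube of side $h_0$, let the columns of $W/\sqrt N$ be the $R$ leading eigenvectors of the sample covariance of the presample $y_t$ with $d_t$ in that cube.
\begin{Proposition}\label{p.w}
Let Assumptions \ref{A1} (i), \ref{A2} and \ref{A3} hold, with $\inf_d\sigma_R(\Lambda(d))^2\ge cN$. If $h_0$ is small enough, these weights satisfy the bounds in Assumption \ref{A1} (ii) with probability tending to one.
\end{Proposition}
Theorems \ref{th.rate} and \ref{th.clt} then apply conditionally on the presample.

\section{Examples}\label{sec.ex}
\noindent\textbf{A policy rule with inertia.} Let $p=1$, let $f_t$ be an autoregression with i.i.d.\ nondegenerate Gaussian innovations and $A$ as in Assumption \ref{A4}, and let
$$\log\frac{d_t}{1-d_t}=\gamma^\top f_t+\varrho(d_{t-1})+\epsilon_t.$$
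Here $\gamma\neq0$, $\varrho$ is any continuous function on $[0,1]$, and the $\epsilon_t$ are i.i.d.\ logistic and independent of the factors. We check Assumptions \ref{A3}--\ref{A6}.

Given the factor path and the past treatments, $d_t$ has density $e^\iota/\{d+(1-d)e^\iota\}^2$, where $\iota=\gamma^\top f_t+\varrho(d_{t-1})$. The logarithm of this density is $1$-Lipschitz in $\iota$ and vanishes at $\iota=0$. The density therefore lies between $ce^{-|\gamma^\top f_t|}$ and $Ce^{|\gamma^\top f_t|}$, which gives the moment bounds and the positivity. It also follows that $\kappa\le1-e^{\min\varrho-\max\varrho}$. The chain $x_t$ has a transition density bounded below on compact sets and a quadratic drift function, so its stationary version is geometrically $\beta$-mixing \citep[Chapter 15]{mt}. Finally, $\nu(\cdot\mid d,nv)$ tends to the point mass at $1$ when $\gamma^\top Av>0$, and $P\psi$ is continuous by dominated convergence. Theorem \ref{th.max} (iii) (a) gives Assumption \ref{A6}. The estimator does not use the form of the rule.\medskip

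\noindent\textbf{Spurious solutions and resonance.} Take two Gaussian factors with $A=aI_2$. Let $d_t$ be an independent Markov chain with transition density $1+2b\cos(2\pi(d'-d))$, where $0<b<1/2$. If $G(d)$ is the rotation by the angle $2\pi d$, then $\psi=G(d)f$ solves $P\psi=ab\psi$. The moment condition thus has a spurious solution, which the reward in \eqref{step1} discards. If $a\ne b$, then $\mathcal N=\{0\}$ and case (b) applies. If $a=b$, then $(\cos2\pi d,0)^\top\in\mathcal N$ and identification fails.\medskip

\noindent\textbf{The role of the assumptions.} Persistence is needed. If the $x_t$ are i.i.d., every centered candidate satisfies \eqref{var} with $A=0$. Bounded factors cannot be combined with high inertia either. Let $f_t$ be a bounded scalar autoregression with root $a$, let $0<a<b<1/2$, and let $d_{t+1}$ have conditional density
$$1+2\{b\cos2\pi d_t+\delta(a-b)f_t\}\cos2\pi d'$$
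for a small $\delta>0$. Then $\psi=f-\delta^{-1}\cos2\pi d$ solves $P\psi=b\psi$ and is more persistent than $f$.

\section{Conclusion}\label{sec.ccl}
Date-specific effects of an aggregate policy can be learned from a panel in which every series responds to it. Persistent exogenous factors take the place of the control group, and the resulting rate is that of a randomized experiment. We leave open inference that is uniform near resonance, a provably fast algorithm for \eqref{step1}, and root-$T$ inference on effects averaged over dates. The finite sample behavior of the estimator also remains to be studied.

\appendix
\section*{Appendix}

\section{Preliminaries}
We write w.p.a.1 for ``with probability approaching one'', and we set $r_T=T^{-s/(2s+p)}$ and $Z_t=\|z_t\|+\|z_{t+1}\|$. Assumption \ref{A4} (i) implies $\E f_t=0$.

By Assumption \ref{A1} and the Cauchy--Schwarz inequality, $H$, $H^{-1}$ and $\beta_i$ have uniformly bounded H\"older norms on each cube of side $h_0$. Let $K_*$ be the piecewise Taylor approximation of $K_0$ in $\mathcal S_{h_1}$. Then $\sup_d\|K_*(d)-K_0(d)\|\le Cr_T$, and $(K_*,A)$ is feasible in \eqref{step1} for large $T$. A polynomial $F$ of degree less than $s$, with values in any Hilbert space, satisfies on every cube $I$
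\begin{equation}\label{poly}
\sup_{d\in I}\|F(d)\|^2\le C|I|^{-1}\int_I\|F\|^2.
\end{equation}

Let the vectors $a_t$ be functions of $(x_r)_r$. By Assumption \ref{A2}, $\sum_ta_t^\top e_t$ is conditionally centered and sub-Gaussian, with variance proxy $C\sum_t\|a_t\|^2/N$. The same is true with $\bar u_t$ in place of $e_t$. In particular,
\begin{equation}\label{emax}
\max_t(\|e_t\|^2+\bar u_t^2)=O_P(\log T/N)=o_P(r_T),
\end{equation}
and w.p.a.1, $\|g_t\|\le C\|z_t\|$ for all $t$.

Let $\mathcal H$ be the space of $\R^{R+3}$-valued functions of $\omega\in\R^{R+1}$ that are square integrable for the standard Gaussian law. Define $\zeta(g)\in\mathcal H$ by $\zeta(g)(\omega)=(g^\top,\cos\omega^\top g,\sin\omega^\top g)^\top$. The map $\zeta$ has bounded first and second derivatives, and $\langle\zeta(g),\zeta(g')\rangle=g^\top g'+e^{-\|g-g'\|^2/2}$. Hence $\wh Q(K,B)=\|\wh UK-B\wh VK\|$ in $L^2(\D;\mathcal H)^R$, where
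$$\wh UK=\frac1T\sum_{t=1}^T\{K(d_{t+1})g_{t+1}\}\otimes\zeta(g_t)\;b_{h_1}(d_t)^\top b_{h_1}(\cdot),$$
and $\wh VK$ has $K(d_t)g_t$ in place of $K(d_{t+1})g_{t+1}$.

Let $\E_d[Y]$ be the Lebesgue density at $d$ of $I\mapsto\E[Y\1\{d_t\in I\}]$. For a square integrable $\chi(x_t)$, put
$$S_H\chi(d)=\E_d[\chi(x_t)\zeta(H(d_t)z_t)].$$
By Assumption \ref{A3} and the Cauchy--Schwarz inequality, $S_H$ is a bounded operator into $L^2(\D;\mathcal H)$, and $\|S_H-S_{H'}\|_{op}\le C\sup_d\|H(d)-H'(d)\|$. It is injective, because $H(d)$ is invertible and a finite signed measure is determined by its Fourier transform. Let $\Pi$ be the orthogonal projection on the piecewise polynomials with bandwidth $h_1$. The population versions of $\wh U$ and $\wh V$ are
$$UK=\Pi S_HP(KHz),\qquad VK=\Pi S_H(KHz).$$

\section{Useful lemmas}
For $\psi=\phi(d)+\ell(d)^\top f\in\M$ and $v\in\R^R$, let $\mathcal J(\psi,v)$ be the smallest closed interval that contains $\ell(d)^\top v$ for a.e.\ $d$. We call $\ell$ the slope of $\psi$.

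\begin{Lemma}\label{l.int}
Let Assumptions \ref{A4} and \ref{A5} hold.
\begin{itemize}
\item[(i)] Let $\psi$ and $P\psi$ belong to $\M$, with slopes $\ell$ and $\ell_1$. For a.e.\ $(d,v)$,
\begin{equation}\label{limit}
\ell_1(d)^\top v=\lim_{n\to\infty}\int\ell(d')^\top Av\;\nu(\mathrm dd'\mid d,nv).
\end{equation}
For all $v$, $\mathcal J(P\psi,v)\subset\mathcal J(\psi,Av)$ and $|\mathcal J(P\psi,v)|\le\kappa|\mathcal J(\psi,Av)|$.
\item[(ii)] Let $P^n\psi\in\M^R$ have slope matrix $G_n$ for each $n\ge0$. For $d,d'$ outside a null set, and for all $n$ and $v$,
$$\|G_n(d)v\|\le C\|A^nv\|,\qquad\|\{G_n(d)-G_n(d')\}v\|\le C\kappa^n\|A^nv\|.$$
\end{itemize}
\end{Lemma}
\begin{Proof}
Write $f_{t+1}=Af_t+\eta_{t+1}$. By Assumption \ref{A4} (ii) and (iii), for Lebesgue-a.e.\ $(d,f)$,
$$\Big|\ell_1(d)^\top f-\int\ell(d')^\top Af\;\nu(\mathrm dd'\mid d,f)\Big|\le C.$$
Dilations preserve null sets, so for a.e.\ $(d,v)$ this holds at $f=nv$ for all $n\ge1$. Dividing by $n$ gives \eqref{limit}.

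By stationarity, changing $\ell$ on a null set changes $P\psi$ only on a null set. We may thus assume that $\ell$ takes all its values in its essential range. The integrand in \eqref{limit} then lies in $\mathcal J(\psi,Av)$. By Assumption \ref{A5}, the integrals for two values of $d$ differ by at most $\kappa|\mathcal J(\psi,Av)|$. This proves both claims for a.e.\ $v$. They extend to all $v$ because the endpoints of the intervals are continuous in $v$.

For (ii), apply (i) $n$ times to each coordinate of $\psi$, for $v$ in a countable dense set.
\end{Proof}

\begin{Lemma}\label{l.conc}
Let Assumption \ref{A3} hold and fix $q,a,\epsilon>0$. Let $\xi_t=\xi(x_t,x_{t+1})$ satisfy $|\xi_t|\le Z_t^q\1\{d_t\in I,d_{t+1}\in I'\}$, where $|I||I'|\ge T^{-1+\epsilon}$. Put $v=|I|$ if $I'=\D$, and $v=|I||I'|\log T$ otherwise. Then $\E|\xi_t|\le C|I||I'|$ and $\sum_j|\mathrm{cov}(\xi_0,\xi_j)|\le Cv$. With probability at least $1-CT^{-a}$,
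$$\Big|\frac1T\sum_{t=1}^T(\xi_t-\E\xi_t)\Big|\le C\sqrt{v\log T/T}\le C|I||I'|.$$
\end{Lemma}
\begin{Proof}
Every absolute moment of $\xi_t$ is $O(|I||I'|)$. Davydov's covariance inequality then gives $|\mathrm{cov}(\xi_0,\xi_j)|\le C\min(|I||I'|,e^{-c|j|})$. If $I'=\D$ and $j\ne0$, Assumption \ref{A3} improves this to
\begin{equation}\label{cov}
|\mathrm{cov}(\xi_0,\xi_j)|\le C\min(|I|^2,e^{-c|j|}).
\end{equation}
Summing over $j$ gives the second claim.

Now replace $\xi_t$ by $\xi_t\1\{Z_t^q\le T^{\epsilon/4}\}$. All moments of $Z_t$ are finite, so this changes the mean by $O(T^{-1})$ and changes the sum with probability $O(T^{-a})$. Theorem 2 of \cite{mpr} concerns centered, geometrically strongly mixing variables that are bounded by $m$ and whose absolute autocovariances sum to at most $v$. It states that their sum over $T$ dates exceeds $y$ in absolute value with probability at most
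$$2\exp\{-cy^2/(Tv+m^2+ym\log^2T)\}.$$
Take $y=C\sqrt{Tv\log T}$ with $C$ large.
\end{Proof}

\begin{Lemma}\label{l.samp}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A4} (i),
$$\|\wh U-U\|_{op}+\|\wh V-V\|_{op}=O_P(T^{-c}),\qquad\wh Q(K_*,A)=O_P(r_T).$$
\end{Lemma}
\begin{Proof}
By Lemma \ref{l.conc}, w.p.a.1 each cube of side $h_1$ contains at most $CTh_1^p$ of the $d_t$. By \eqref{poly}, all piecewise polynomials $F$ then satisfy $T^{-1}\sum_t\|F(d_t)\|^2\le C\|F\|^2$. By duality, for any $Y_t\in\mathcal H^R$,
\begin{equation}\label{dual}
\Big\|\frac1T\sum_tY_t\,b_{h_1}(d_t)^\top b_{h_1}(\cdot)\Big\|^2\le\frac CT\sum_t\|Y_t\|^2.
\end{equation}
Hence, replacing $g_t$ by $g_t^0$ changes $\wh U$ and $\wh V$ by at most $C\max_t\|e_t\|\max_tZ_t=O_P(T^{-c})$ in operator norm. After this replacement, their means are $U$ and $V$.

Expand the operators in the basis $b_{h_1}$, whose elements are bounded by $Ch_1^{-p/2}$, and apply Lemma \ref{l.conc} for each $\omega$. The first operator has $O(h_1^{-2p})$ entries, each of variance $O(\log T/T)$. The second has $O(h_1^{-p})$ nonzero entries, each of variance $O(h_1^{-p}/T)$. The expected squared Hilbert--Schmidt errors are thus $O(h_1^{-2p}\log T/T)$. This is $O(T^{-c})$ because $s>p/2$.

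At $(K_*,A)$, we have $\rho_t=\eta_{t+1}+K_0(d_{t+1})e_{t+1}-AK_0(d_t)e_t+O(r_TZ_t)$ w.p.a.1. A Taylor expansion of $\zeta$ splits $\rho_t\otimes\zeta(g_t)$ into three terms.
\begin{itemize}
\item The term $\eta_{t+1}\otimes\zeta(g_t^0)$ is centered. By Lemma \ref{l.conc} with $I'=\D$, its contribution has expected squared norm $O(h_1^{-p}/T)=O(r_T^2)$.
\item The second term is linear in $(e_t,e_{t+1})$, with coefficients of size $O(Z_t)$ that depend only on $(x_t,x_{t+1})$. Its contribution has conditional expected squared norm $O_P(h_1^{-p}/(NT))$.
\item The remainder is $O(Z_t^2)(r_T+\max_r\|e_r\|^2)$. It contributes $O_P(r_T)$ by \eqref{emax} and \eqref{dual}.
\end{itemize}
This proves the second claim.
\end{Proof}

The next lemma is deterministic. It is the reason why the problem is well-posed.

\begin{Lemma}\label{l.comp}
Let Assumptions \ref{A1} and \ref{A3} hold. Along a sequence $T\to\infty$, suppose that $H=H_T\to H_\infty$ uniformly, that $B_T\to B$ with $B$ nonsingular, and that $\chi_T\to\chi\in\M^R$ in $L^2$. Let $K_T$ have entries in $\mathcal S_{h_1}$ and be bounded in $L^2$, and put $\psi_T=K_TH_Tz$. If
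$$\Pi S_{H_T}(P\psi_T-B_T\psi_T-\chi_T)\to0,$$
then a subsequence of $\psi_T$ converges in $L^2$ to some $\psi\in\M^R$ with $P\psi=B\psi+\chi$.
\end{Lemma}
\begin{Proof}
By Assumption \ref{A3}, the $L^2$ norms of $F(d_t)z_t$ and of $F$ are equivalent. Along a subsequence, $K_T$ converges weakly to some $K$, and $\psi_T$ converges weakly to $\psi=KH_\infty z$. The projections $\Pi$ converge strongly to the identity and $S_{H_T}\to S_{H_\infty}$ in norm. Taking weak limits gives $S_{H_\infty}(P\psi-B\psi-\chi)=0$, and injectivity gives $P\psi=B\psi+\chi$.

Let $F_T=K_T-\Pi K$ and $\theta_T=F_TH_Tz$. Then $\theta_T\to0$ weakly and $\psi_T-\theta_T\to\psi$ strongly. Therefore $\Pi S_{H_T}(P\theta_T-B_T\theta_T)\to0$. The map $F\mapsto S_{H_\infty}P(Fz)$ is an integral operator. Its kernel is the density of
$$I\times I'\mapsto\E[z_{t+1}\otimes\zeta(H_\infty(d_t)z_t)\1\{d_t\in I,d_{t+1}\in I'\}],$$
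which is bounded by Assumption \ref{A3}. The operator is thus compact, and $S_{H_T}P\theta_T\to0$. Since $B$ is nonsingular, $\Pi S_{H_T}\theta_T\to0$.

The first $R+1$ coordinates of $S_{H_T}\theta_T$ form the matrix $\E_d[\theta_T(H_Tz)^\top]$. Its inner product with the piecewise polynomial $F_T$ equals $\E\|\theta_T(x_t)\|^2$, and this inner product is unchanged by $\Pi$. Hence $\theta_T\to0$ in $L^2$.

Finally, $BK(d)H_\infty(d)\E_d[z_tz_t^\top]=\E_d[\{\psi(x_{t+1})-\chi(x_t)\}z_t^\top]$. By Assumption \ref{A3}, the right side is bounded and $\E_d[z_tz_t^\top]\succeq cI_{R+1}$. So $\psi$ has bounded coefficients.
\end{Proof}

\section{Proof of Theorem \ref{th.set}}
Let $\psi=\phi+Gf$ satisfy Assumption \ref{A4} with matrix $B$. The variables $(d_t,\psi(x_t))$ and $x_t$ generate the same $\sigma$-field. The bounds on the two forecast errors give, for a.e.\ $(d,f)$,
$$\int\|G(d')Af-B\psi(d,f)\|\,\nu(\mathrm dd'\mid d,f)\le C.$$
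The minimum of the measures $\nu(\cdot\mid d_1,f)$ and $\nu(\cdot\mid d_2,f)$ has mass at least $1-\kappa$. Integrating the triangle inequality against it gives
\begin{equation}\label{overlap}
(1-\kappa)\|B\psi(d_1,f)-B\psi(d_2,f)\|\le2C\qquad\text{for a.e.\ }(d_1,d_2,f).
\end{equation}
A bounded affine function of $f$ has zero slope, and $B$ is nonsingular. So $G$ equals a constant $\Theta$.

Write $\Theta^{-1}\psi=f+\phi_1$ and $B_1=\Theta^{-1}B\Theta$. Then $(A-B_1)f=B_1\phi_1-P\phi_1$ is bounded. Hence $B_1=A$ and $\phi_1\in\mathcal N$.

Conversely, let $\phi\in\mathcal N$. Then $\Theta(f+\phi)$ satisfies \eqref{var} with the matrix $\Theta A\Theta^{-1}$. Its forecast error differs from $\Theta\eta_{t+1}$ by a bounded term, and a change of variables gives the positive density. The form of the identified set follows from \eqref{rival}. Since $\Lambda(d)$ has full column rank, $\phi$ leaves the counterfactuals unchanged only if it is constant. The only constant in $\mathcal N$ is zero, because $1$ is not an eigenvalue of $A$.

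\section{Proof of Theorem \ref{th.max}}
\subsection*{Proof of (i)}
For $r>0$, let $E_r=\{v:\limsup_n\|A^nv\|^{1/n}\le r\}$, and define $E_r^-$ with a strict inequality. These are the real invariant subspaces of $A$ for the eigenvalues of modulus at most $r$ and less than $r$. Define $F_r$ and $F_r^-$ in the same way for $B$.

Apply Lemma \ref{l.int} (ii) with $G_n=B^nG$. The first bound gives $G(d)E_r\subset F_r$. Since $G(d)$ is invertible, $\dim E_r\le\dim F_r$ for all $r$. So each ordered modulus of the eigenvalues of $B$ is at most the corresponding one for $A$, and $|\det B|\le|\det A|$.

If equality holds, the moduli coincide. Then $G(d)E_r=F_r$ and $G(d)E_r^-=F_r^-$. The second bound gives $\{G(d)-G(d')\}E_r\subset F_r^-$. Hence $G(d)$ induces an isomorphism from $E_r/E_r^-$ to $F_r/F_r^-$ that does not depend on $d$.

Let $v\in E_r$ and let $w$ be orthogonal to $F_r^-$. As $Av\in E_r$, the interval $\mathcal J(w^\top\psi,Av)$ is a single point. The inclusion in Lemma \ref{l.int} (i) then gives $w^\top BG(d)v=w^\top G(d)Av$. So the isomorphism intertwines the maps induced by $A$ and $B$ on the quotients. Each of the two matrices is similar to the direct sum over $r$ of its induced maps. Therefore $B$ is similar to $A$.

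\subsection*{Proof of (ii)}
Let Assumption \ref{A6} hold. A solution of $P\psi=A\psi$ has $\E\psi=A\E\psi$, so it is centered. It therefore has the form $\Theta f$.

For (G), part (i) gives $B=XAX^{-1}$ for some $X$. Then $X^{-1}\psi$ solves $P\chi=A\chi$, and the claim follows.

For (L), let $\psi$ have slope matrix $G$. By induction, $P^n\psi=A^n\psi+\sum_{j=0}^{n-1}A^{n-1-j}DA^jf$. By Lemma \ref{l.int} (ii), $G_n(d)A^{-n}$ is bounded in $n$. For any matrix $Y$ that commutes with $A$,
$$\mathrm{tr}\{YAG_n(d)A^{-n}\}=\mathrm{tr}\{YAG(d)\}+n\,\mathrm{tr}(YD).$$
Thus $\mathrm{tr}(YD)=0$. For the trace pairing, the matrices that commute with $A$ form the annihilator of the range of $X\mapsto XA-AX$. Hence $D=XA-AX$ for some $X$. Then $P(\psi-Xf)=A(\psi-Xf)$, and (L) follows.

Conversely, let $\psi$ solve $P\psi=A\psi$ with nonconstant coefficients. Then (L) fails with $D=0$. For small $\epsilon\ne0$, $f+\epsilon\psi$ is a candidate with matrix $A$ and nonconstant coefficients. So (G) fails, and by \eqref{rival} this candidate gives wrong counterfactuals.

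\subsection*{Proof of (iii)}
Let $\psi=\phi+Gf$ solve $P\psi=A\psi$. If $G$ is constant, then $(GA-AG)f=A\phi-P\phi$ is bounded. It is therefore zero, and $\phi\in\mathcal N$.

In case (a), evaluate $\psi=A^{-1}P\psi$ at $R+1$ affinely independent values of $f$ for which it holds for a.e.\ $d$. This shows that $\phi$ and $G$ have continuous versions, which we use. By \eqref{limit} and reactivity, $AG(d)v$ does not depend on $d$ for a.e.\ $v$ in an open set. So $G$ is constant. Then $A\phi(d)=\lim_n\int\phi\,\mathrm d\nu(\cdot\mid d,nv)$ does not depend on $d$ either.

In cases (b) and (c), we have $\kappa<a_{\min}/a_{\max}$. Lemma \ref{l.int} (ii) with $G_n=A^nG$ gives $\|G(d)-G(d')\|\le C\kappa^n\|A^n\|\|A^{-n}\|\to0$. This settles (b).

In case (c), let $\phi\in\mathcal N$ and $w\in\R^R$. By Assumption \ref{A5}, the essential oscillation of $w^\top A\phi$ is at most $\kappa$ times that of $w^\top\phi$. Iterating, the oscillation of $w^\top\phi$ is at most $C\kappa^n\|A^{-n}\|\|w\|\to0$.

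\section{Proof of Theorem \ref{th.rate}}
Besides Assumptions \ref{A1}--\ref{A3} and \ref{A4} (i), the proof uses only (G) and (L).

\subsection*{The first step}
Let $\psi_*=K_*Hz$, which tends to $f$ in $L^2$, and let $\check\psi=\check KHz$. Let $\wh\Theta\psi_*$ be the $L^2$ projection of $\check\psi$ on the coordinates of $\psi_*$. Put
$$\Gamma=\wh\Theta^{-1}\check K-K_*,\qquad D_T=\wh\Theta^{-1}\check B\wh\Theta-A,\qquad\tau=\|\Gamma\|+\|D_T\|.$$
We claim that
\begin{equation}\label{first}
\|\wh\Theta\|+\|\wh\Theta^{-1}\|+\tau/r_T=O_P(1),
\end{equation}
where the left side is infinite if $\wh\Theta$ is singular.

Fix $M'$. Let $\mathcal E_T$ be the event on which $\wh Q(K_*,A)\le M'r_T$ and $\|\wh U-U\|_{op}+\|\wh V-V\|_{op}\le1/\log T$. By Lemma \ref{l.samp}, it suffices to bound the left side of \eqref{first} uniformly on $\mathcal E_T$ for large $T$. Suppose that this fails, and choose a sequence of sample points in $\mathcal E_T$ along which it diverges. The rest of the argument is deterministic, and we pass to subsequences freely. We may assume that $\check B\to B$ and, by the Arzel\`a--Ascoli theorem, that $H$ converges uniformly.

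By the definition of the estimator,
\begin{equation}\label{basic}
0\le\wh Q(\check K,\check B)\le M'r_T+\frac{|\det\check B|-|\det A|}{\log T}.
\end{equation}
Thus $\wh Q(\check K,\check B)\to0$. Since $r_T\log T\to0$, we also get $|\det B|\ge|\det A|$. Lemma \ref{l.comp} with $\chi_T=0$ gives $\check\psi\to\psi$ in $L^2$, where $P\psi=B\psi$. The coefficients converge a.e.\ along a subsequence, so the constraints in \eqref{step1} make $\psi$ a candidate. By (G), $\psi=\Theta f$ with $\Theta$ nonsingular, and $B=\Theta A\Theta^{-1}$. Therefore $\wh\Theta\to\Theta$ and $\tau\to0$. It must then be $\tau/r_T$ that diverges.

Next,
$$\wh\Theta^{-1}(\wh U\check K-\check B\wh V\check K)=(\wh UK_*-A\wh VK_*)+\wh U\Gamma-(A+D_T)\wh V\Gamma-D_T\wh VK_*.$$
As $|\det\check B|-|\det A|\le C\tau$, inequality \eqref{basic} yields
$$\|\wh U\Gamma-(A+D_T)\wh V\Gamma-D_T\wh VK_*\|\le C(r_T+\tau/\log T)=o(\tau).$$
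The same bound holds with $U$ and $V$ in place of $\wh U$ and $\wh V$. We may assume that $D_T/\tau\to D$. Apply Lemma \ref{l.comp} with $K_T=\Gamma/\tau$ and $\chi_T=D_T\psi_*/\tau$. We obtain $\psi'\in\M^R$ with $P\psi'=A\psi'+Df$. The convergence is strong, so $(\psi',D)\ne0$. By the choice of $\wh\Theta$, $\E[\psi'(x_t)f_t^\top]=0$. But (L) makes $\psi'$ linear in $f$, so $\psi'=0$ and then $D=0$. This contradiction proves \eqref{first}.

\subsection*{The second step}
Here $h\to0$ is any bandwidth with $h^p\ge T^{-1/2}$. Put $n=Th^p$, $\varepsilon_T=\sqrt{\log T/n}$ and
$$\|F\|_h=\sup_d(\|F(d)\|+h\|\partial F(d)\|).$$
For a cube $I$ of side $h$, let $\varphi_I$ be the vector of the entries of $h^{p/2}b_h$ that are supported on $I$. Let $w_{It}=\varphi_I(d_t)\otimes g_t$ and $w_{It}^0=\varphi_I(d_t)\otimes g_t^0$. The matrix $\Omega_I=h^{-p}\E[w_{It}^0w_{It}^{0\top}]$ has eigenvalues in $[c,C]$. By Lemma \ref{l.conc} and \eqref{emax}, $n^{-1}\sum_tw_{It}w_{It}^\top=\Omega_I+O_P(T^{-c})$ uniformly in $I$. So w.p.a.1, for all responses $Y$,
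\begin{equation}\label{ls}
\|\wh L[Y]\|_h\le C\max_I\Big\|\frac1n\sum_tw_{It}Y_t^\top\Big\|.
\end{equation}

The matrix $\tilde K=(\wh\Theta A)^{-1}\wh K$ is the fit for the response
\begin{equation}\label{resp}
\begin{aligned}
&K_0(d_t)g_t+A^{-1}\eta_{t+1}+\{A^{-1}K_0(d_{t+1})e_{t+1}-K_0(d_t)e_t\}\\
&\qquad+A^{-1}(\Gamma+K_*-K_0)(d_{t+1})g_{t+1}.
\end{aligned}
\end{equation}
We treat the four terms in the norm $\|\cdot\|_h$, using \eqref{ls}, Lemma \ref{l.conc} and a union bound over cubes.

Least squares reproduces piecewise polynomial coefficients. By Taylor approximation, the first term therefore has fit $K_0+O_P(h^s)$.

For the second term, $\max_I\|n^{-1}\sum_tw_{It}^0\eta_{t+1}^\top\|=O_P(\varepsilon_T)$. The part that comes from $w_{It}-w_{It}^0$ is linear in $e_t$, so it is $O_P(\varepsilon_T/\sqrt N)$. The fit is thus $\Xi+O_P(T^{-c}\varepsilon_T)$, where $\|\Xi\|_h=O_P(\varepsilon_T)$ and, for $d\in I$ and $g\in\R^{R+1}$,
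$$\Xi(d)g=\frac1n\sum_{r=1}^T\{(\varphi_I(d)\otimes g)^\top\Omega_I^{-1}w_{Ir}^0\}A^{-1}\eta_{r+1}.$$

The third term gives sums that are linear in the $e_t$, of order $\varepsilon_T/\sqrt N$, and sums that are quadratic, of order $\log T/N$.

For the fourth term, note that $h^ph_1^p\ge T^{-1+\epsilon}$ for some $\epsilon>0$. So w.p.a.1, for all cubes $I$ and $I'$ of sides $h$ and $h_1$,
$$\frac1n\sum_tZ_t^2\1\{d_t\in I,d_{t+1}\in I'\}\le Ch_1^p.$$
By \eqref{poly}, the fit is at most $Cr_T+C\sum_{I'}h_1^p\sup_{d\in I'}\|\Gamma(d)\|\le C(r_T+\|\Gamma\|)$. Together with \eqref{first}, these bounds give
\begin{equation}\label{Kexp}
\|\tilde K-K_0-\Xi\|_h=O_P(h^s+r_T+T^{-c}\varepsilon_T).
\end{equation}

Now write $y_{it}=\beta_i(d_t)g_t-\beta_i(d_t)e_t+u_{it}$. Replace $\beta_i$ in the middle term by its piecewise Taylor polynomial, at a cost $O_P(h^s)$. The first two terms are then handled as above, uniformly in $i$. For the last one, Assumption \ref{A2} gives, w.p.a.1 and for each $i$,
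$$\E\Big[\max_I\Big\|\frac1n\sum_tw_{It}^0u_{it}\Big\|^2\ \Big|\ (x_r)_r\Big]\le C\varepsilon_T^2.$$
By the same assumption and a covering argument, w.p.a.1 each of the matrices $(u_{it})_{i\le N,\,t:d_t\in I}$ has squared operator norm at most $C(N+n)$. Hence
\begin{align*}
\frac1N\sum_i\sum_I\Big\|\frac1n\sum_t(w_{It}-w_{It}^0)u_{it}\Big\|^2
&=O_P\Big(\frac{(N+n)\log T}{h^pN^2n}\Big)\\
&=O_P(\varepsilon_T^2)\Big(\frac{h^{-p}}N+\frac T{N^2}\Big)=O_P(\varepsilon_T^2).
\end{align*}
For the average $\wh\beta$, the error $\bar u_t$ can be treated like $e_t$. We conclude that
\begin{equation}\label{bexp}
\begin{aligned}
\frac1N\sum_i\|\wh\beta_i-\beta_i\|_h^2&=O_P(h^{2s}+r_T^2+\varepsilon_T^2),\\
\|\wh\beta-\bar\beta\|_h&=O_P(h^s+r_T+T^{-c}\varepsilon_T).
\end{aligned}
\end{equation}

With the bandwidth of the theorem, $\varepsilon_T\asymp h^s$ and $r_T=O(h^s)$. The estimator $\wh m_{it}$ is unchanged when $\wh K$ is replaced by $\tilde K$. Compare \eqref{formula} with \eqref{step2}, using \eqref{Kexp}, \eqref{bexp}, the product rule and $s>1$. This gives
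$$\mathcal L_{kt}\le O_P(1)(h^{s-k}\|z_t\|+\|e_t\|)$$
uniformly in $t$. All three claims follow, because $\E\|e_t\|^2\le C/N$.

\section{Proof of Theorem \ref{th.low}}
Let the rows of the $N\times R$ matrix $\Lambda_0$ run cyclically through the unit vectors $v_1,\dots,v_R$, and take $W=\Lambda_0$. At least $N/R$ rows equal $v_1^\top$. In the models below, these series have a common curve $m_t$. The average of their estimates recovers $\partial^km_t$ with uniform error at most $\sqrt R\,\mathcal L_{kt}$. It suffices to prove a lower bound for each term of $\delta_k$ separately.

Let $h\asymp(\log T/T)^{1/(2s+p)}$. For each cube $I$ of side $h$, let $\phi_I$ be a fixed smooth bump, rescaled to the interior of $I$ and to the height $\epsilon h^s$. The loadings $\Lambda=\Lambda_0$ and $\alpha=\Lambda_0v_1\phi_I$ satisfy Assumption \ref{A1}. The data are a function of $(d_t,f_t+v_1\phi_I(d_t))_t$ and of independent noise. The precision matrix of the factor path has bounded operator norm. The Kullback--Leibler divergence between two of these models is therefore at most $C\epsilon^2Th^{2s+p}\le C\epsilon^2\log T$. There are $h^{-p}$ models. By Fano's inequality, for small $\epsilon$, every estimator of $I$ errs with probability at least $1/2$ under one of them. But $m_t(d)-m_t(0)=\phi_I(d)$, so an estimate of $\partial^km_t$ with uniform error below $ch^{s-k}$ determines $I$. This gives the first term.

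Next, take $\alpha=0$ and $\Lambda(d)=(1+d^{(1)})\Lambda_0$, where $d^{(1)}$ is the first coordinate of $d$. Then $m_t(0)=\partial m_t(0)=v_1^\top f_t$. Given the data, the factor path is Gaussian, and the diagonal entries of its precision matrix are at most $CN$. The conditional variance of $v_1^\top f_t$ is thus at least $c/N$. Any estimator errs by at least $c/\sqrt N$ with probability at least $1/2$.

\section{Proof of Theorem \ref{th.clt}}
Since $h/h_1\to0$, we have $h^s+r_T+T^{-c}\varepsilon_T=o(n^{-1/2})$. By \eqref{Kexp} and \eqref{bexp}, $\wh\lambda_t^\top\wh\Theta A=\bar\lambda(d_t)^\top+O_P(\varepsilon_T)$. Also, $\Delta_t=\{\partial\bar\beta(d_t)-\bar\lambda(d_t)^\top\partial K_0(d_t)\}g_t^0$. Then \eqref{ame} gives
$$\wh\Delta_t-\Delta_t=-\bar\lambda(d_t)^\top\partial\Xi(d_t)g_t^0+o_P\Big(\frac1{h\sqrt n}\Big)+O_P\Big\{\Big(\varepsilon_T+\frac1{\sqrt N}\Big)\Big(1+\frac{\varepsilon_T}h\Big)\Big\}.$$
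The last term is $o_P(1/(h\sqrt n))$, because $nh^2/N\to0$ and $h$, $1/n$ and $1/N$ are $O(T^{-c})$.

For $x=(d,f)$ with $d\in I$, define
$$\xi_r(x)=\{(h\partial\varphi_I(d)\otimes H(d)z)^\top\Omega_I^{-1}w_{Ir}^0\}\;\bar\lambda(d)^\top A^{-1}\eta_{r+1}.$$
We have shown that
$$h\sqrt n(\wh\Delta_t-\Delta_t)=-n^{-1/2}\sum_r\xi_r(x_t)+o_P(1).$$
By \eqref{poly}, $\sup_d\|\Gamma(d)\|=O_P(h_1^{s-p/2})=o_P(1)$. So \eqref{resp} and \eqref{Kexp} give $(\wh\Theta A)^{-1}\wh\eta_{r+1}=A^{-1}\eta_{r+1}+o_P(1)Z_r$ uniformly in $r$. If $I$ contains $d_t$, it follows that
$$nh\,c_{rt}\wh\lambda_t^\top\wh\eta_{r+1}=\xi_r(x_t)+o_P(1)Z_r^2\1\{d_r\in I\}.$$
Lemma \ref{l.conc} then gives $nh^2\wh\sigma_t^2=n^{-1}\sum_r\xi_r(x_t)^2+o_P(1)$.

The terms with $|r-t|\le\log^2T$ are negligible in both sums. By $\beta$-mixing, the joint law of $x_t$ and of the observations in the other terms is within $o(1)$ of the product law in total variation. It therefore suffices to study the two sums at a fixed $x$.

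The $\xi_r(x)$ are centered. The basis contains a linear function of $d^{(1)}$, so $\|h\partial\varphi_I(d)\|\ge c$. By the two nondegeneracy conditions, $v_T=h^{-p}\E\xi_r(x)^2$ is bounded away from zero and infinity. Lemma \ref{l.conc} gives $n^{-1}\sum_r\xi_r(x)^2=v_T+o_P(1)$. By \eqref{cov}, the sum of the $\xi_r(x)$ over any set of $m$ dates has variance $mh^p(v_T+o(1))$.

Cut the dates into blocks of length $\lceil\log^3T\rceil$, separated by gaps of length $\lceil\log^2T\rceil$. By the variance formula, the gaps are negligible. By $\beta$-mixing, the blocks are jointly within $o(1)$ of being independent in total variation. Since $\E\xi_r(x)^4=O(h^p)$, their Lyapunov ratio of order four is $O(\log^9T/n)\to0$. Hence $(nv_T)^{-1/2}\sum_r\xi_r(x)\xrightarrow{d}N(0,1)$, and both claims follow.

\section{Proofs for Section \ref{sec.ext}}
\subsection*{Proof of Proposition \ref{p.nl}}
Repeat the proof of \eqref{overlap} with $\mu(f)$ and $\tilde\mu(\psi)$ in place of $Af$ and $B\psi$. It shows that $\psi(d_1,f)-\psi(d_2,f)$ is bounded, so $G$ is constant. Then $\tilde\mu(\phi(d)+Gf)=G\mu(f)+\int\phi\,\mathrm d\nu(\cdot\mid d,f)$. For a.e.\ $(d_1,d_2,v)$ and all $n$, we get
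$$c\|\phi(d_1)-\phi(d_2)\|\le\Big\|\int\phi\,\mathrm d\nu(\cdot\mid d_1,nv)-\int\phi\,\mathrm d\nu(\cdot\mid d_2,nv)\Big\|.$$
By reactivity, the right side tends to zero for $v$ in an open set.

\subsection*{Proof of Proposition \ref{p.bd}}
Draw $f$ from its stationary law, and draw $d$ and $d'$ independently from the law of $d_t$ given $f_t=f$. Run two Markov chains with kernel $P$ from $(d,f)$ and $(d',f)$. Give them the same factor path, and couple their treatments maximally at each step. Given the factor path, they still differ after $n$ steps with probability at most $\kappa'^n$. If the coefficients of $\psi\in\M$ are bounded by one, this gives
$$\E|P^n\psi(d,f)-P^n\psi(d',f)|\le C\kappa'^n.$$
Let $\mathcal V\subset\M$ be finite-dimensional and invariant under $P$, with all eigenvalues of modulus above $\kappa'$. For $\psi\in\mathcal V$, apply the inequality to $P^{-n}\psi\in\mathcal V$ and let $n\to\infty$. We get $\psi(d,f)=\psi(d',f)$ almost surely. By the equivalence with the product law and Assumption \ref{A3}, $\psi$ has constant coefficients.

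For (L), take $\mathcal V$ to be the span of the coordinates of $\psi$ and $f$. Its eigenvalues are eigenvalues of $A$. So $\psi$ has constant coefficients, and it is centered because $\E\psi=A\E\psi$.

For (G), the coordinates of $\psi$ span an $R$-dimensional invariant space that contains no nonzero constant. Its part with eigenvalues of modulus above $\kappa'$ lies in the span of $(1,f)$. These eigenvalues are therefore among those of $A$, counted with multiplicity. The remaining eigenvalues have modulus below $a_{\min}$, so $|\det B|\ge|\det A|$ excludes them. Thus $\psi$ has constant coefficients and is centered.

The proofs of Theorems \ref{th.rate} and \ref{th.clt} use Assumptions \ref{A4}--\ref{A6} only through Assumption \ref{A4} (i), (G) and (L).

\subsection*{Proof of Proposition \ref{p.w}}
Fix a cube with center $d_0$ that contains $n_0$ presample dates, and let $F$ stack their centered factors. The centered data matrix equals $\Lambda(d_0)F^\top+E$. By the ergodic theorem and Assumption \ref{A3}, $\sigma_R(\Lambda(d_0)F^\top)\ge c\sqrt{Nn_0}$ w.p.a.1. The Lipschitz property of the loadings and Assumption \ref{A2} give $\|E\|_{op}\le\{Ch_0+o_P(1)\}\sqrt{Nn_0}$. These constants do not depend on $h_0$. By Wedin's perturbation bound, the sine of the largest angle between the column spaces of $W$ and $\Lambda(d_0)$ is at most $Ch_0+o_P(1)$. Therefore $\sigma_R(W^\top\Lambda(d)/N)\ge c-Ch_0-o_P(1)$ on the cube. Finally, $\|W\|^2=RN$.

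\end{document}
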